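# Sampled Functional Multi-Layer Perceptrons: the Trade-off Between Neurons and Observation Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurate a functional Multi-Layer Perceptron (MLP) with $k$ functional neurons can be when its input is observed at $m\ge k$ independent uniform points of $[0,1]^u$, with Gaussian noise of level $\sigma\in[0,1]$. Weight functions and later layers are unrestricted. Let $\delta=\sigma+k^{-s/u}$. We first consider inputs that belong to a Hölder ball of order $s$ and stay between 1 and 2. For every non constant target that is a $C^1$ function of at most $k$ integrals with continuous weights, the optimal worst case root mean square error is $\delta/\sqrt m+\min(1/\sqrt m,\ \delta^2/\sqrt k)$, up to logarithmic factors. Without noise, the Monte Carlo rate therefore persists up to about $m^{u/(4s+u)}$ neurons. For the integral of an input of arbitrary sign, with $s\le1$, the optimal error is $\min(1/\sqrt m,\ \delta(km)^{-1/4})$, again up to logarithmic factors. Both errors can exceed that of a least squares projection on $k$ basis functions by a power of $m$.

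## 1 Introduction

In Functional Data Analysis (see Ramsay and Silverman (1997)), models are defined on functions but are applied to finite lists of measurements. Most methods bridge this gap by projecting each list on a basis. The functional MLP of Rossi and Conan-Guez (2005) skips that step. Each neuron of its first layer integrates the input against a weight function, and the integral is replaced by an empirical mean over the observation points.

Rossi and Conan-Guez prove universal approximation for perfectly known inputs, and consistency when the number $m$ of observation points goes to infinity. They also argue that, in this limit, projection is a special case of their model. For finite $m$, each empirical mean has an error of order $m^{-1/2}$, even for smooth inputs measured without noise. It is natural to hope that further neurons and layers will correct this error.

The data do contain the necessary information. The integral of a function of $u$ variables with smoothness $s$ can be computed from $m$ random evaluations with error $m^{-s/u-1/2}$, and no better (Bakhvalov (1959)). Independent uniform points suffice (Krieg et al. (2022)), and Blanchet et al. (2023) treat noisy evaluations. Portier and Segers (2019) analyze the gain obtained by least squares. These methods use the positions of the points. A functional neuron sees a position only through a term that is multiplied by the measured value.

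Work on neural models has not, to our knowledge, quantified this restriction. Approximation rates for functionals assume known coefficients or fixed observation points (Mhaskar and Hahm (1997), Zhou et al. (2024)). Projection based MLP are studied in Rossi and Conan-Guez (2006). A number of empirical means proportional to $m$ determines a signed measure with $m$ atoms (Amir et al. (2023)). Width lower bounds for sum pooling (Wagstaff et al. (2019), Syed et al. (2026)) concern the worst target on the worst configuration of points.

In this paper, we obtain the optimal error for a fixed target and for the whole range of widths up to $m$, within logarithmic factors. The lower bounds hold for arbitrary measurable networks and do not need measurement noise. The matching networks recover exact point counts by rounding. For inputs of arbitrary sign, we only consider the integral, and our bounds match only when $s\le 1$.

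Section 2 describes the model and section 3 states the results. Section 4 compares them with other ways of handling sampled inputs. Proofs are gathered in section 6.

## 2 Functional MLP on sampled functions

### 2.1 Functional data

Let $Z=[0,1]^u$, $s>0$ and $r=\lceil s\rceil-1$. We denote by $\|g\|_s$ the maximum of the uniform norms of the derivatives of $g$ of order at most $r$ and of the $(s-r)$-Hölder constants of those of order $r$. For $L\ge2$, we consider
$$\mathcal G_L=\{g:\ 1\le g\le2,\ \|g\|_s\le L\},\qquad \mathcal B=\{g:\ \|g\|_s\le1\}.$$
The first set models positive data, such as absorbance spectra. The second one allows centered data.

A function $g$ is observed as follows (hypothesis $H_a$):

1. $X_1,\dots,X_m$ are independent and uniform on $Z$;
2. $Y_j=g(X_j)+\sigma\varepsilon_j$, where $0\le\sigma\le1$ and the $\varepsilon_j$ are independent standard Gaussian variables, independent of the $X_j$.

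### 2.2 Target mappings

The mapping $H$ to be computed satisfies (hypothesis $H_b$):

1. $H(g)=\Psi\left(\int f_1g,\dots,\int f_dg\right)$, where the $f_l$ are continuous and $\Psi$ is $C^1$;
2. $H$ is not constant on $\mathcal G_L$.

This covers every functional MLP with continuous weight functions and $C^1$ activations that is not constant on $\mathcal G_L$. With perfectly known inputs, $d$ functional neurons compute $H$ exactly. The errors studied below are thus caused by sampling alone.

### 2.3 Sampled functional MLP

**Definition 1.** A sampled functional MLP of width $k$ is a pair of Borel maps $F:Z\to\mathbb R^k$ and $U:\mathbb R^k\to\mathbb R$. Its output is $U(S)$, where
$$S=\sum_{j=1}^mF(X_j)Y_j .$$

The coordinates of $F$ are the weight functions. The map $U$ contains the factor $1/m$, the thresholds, the activations and all later layers. This is the sampled model of Rossi and Conan-Guez (2005, section 4) without its regularity assumptions.

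## 3 Optimal approximation error

### 3.1 Definitions and notations

For a set $\mathcal G$ of inputs, let
$$e(k,m,\mathcal G)=\inf_{F,U}\ \sup_{g\in\mathcal G}\ \left(\mathbb E\,|U(S)-H(g)|^2\right)^{1/2}.$$
The network may depend on $m$, $\sigma$, $\mathcal G$ and $H$. We set
$$\delta=\sigma+k^{-s/u},\qquad \lambda=\log(3m),\qquad R(x)=\frac{x}{\sqrt m}+\min\left(\frac1{\sqrt m},\frac{x^2}{\sqrt k}\right).$$
Positive constants $c$ and $C$ may change from line to line. They depend only on $s$, $u$, $L$ and $H$.

### 3.2 Approximation with sampled functional MLP

**Theorem 1.** *Under $H_a$ and $H_b$, for $d\le k\le m$,*
$$\frac{c}{\log(3k)}\,R(\delta)\ \le\ e(k,m,\mathcal G_L)\ \le\ C\lambda^C R(\delta).$$

**Theorem 2.** *Assume $H_a$, let $H(g)=\int g$ and let $1\le k\le m$. For every $s>0$,*
$$e(k,m,\mathcal B)\ \ge\ \frac{c}{\log(3k)}\min\left(\frac1{\sqrt m},\frac{\delta}{(km)^{1/4}}\right).$$
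*If $s\le1$, then $e(k,m,\mathcal B)$ is at most $C\lambda^C$ times this minimum.*

Both upper bounds can be reached with $F$ and $U$ computed by numerical MLP with $\tanh$ activation.

### 3.3 Discussion

When $\sigma=0$, the theorems give the following errors, up to logarithmic factors.

| Width | $\mathcal G_L$, any $s$ | $\mathcal B$, integral, $s\le1$ |
|---|---|---|
| $k\le m^{u/(4s+u)}$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $m^{u/(4s+u)}\le k\le m^{u/(2s+u)}$ | $k^{-2s/u-1/2}$ | $k^{-s/u}(km)^{-1/4}$ |
| $m^{u/(2s+u)}\le k\le m$ | $k^{-s/u}m^{-1/2}$ | $k^{-s/u}(km)^{-1/4}$ |

In the first range, no depth and no choice of weights improves on the plain empirical means by more than a logarithm. When $\sigma>0$ is fixed, all the rates reduce to $m^{-1/2}$, so the trade-off concerns accurate measurements.

The exponents have a simple explanation. A neuron that sums $n$ measurements close to a value $a$ returns about $na$, and it must separate $n$ from $a$. Noise and unresolved variations of $g$ perturb the sum by $\delta\sqrt n$. The integer $n$ can therefore be identified only when $n\lesssim(a/\delta)^2$. For $a$ of order one, $k$ neurons can thus count about $k/\delta^2$ points, and averaging over these points leaves an error $\delta^2/\sqrt k$. The lower bound shows that no other use of the neurons does better. On $\mathcal B$, the hardest inputs have amplitude $a\approx\delta(m/k)^{1/4}$, where counting and plain averaging perform equally.

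The lower bounds are obtained from distributions of inputs that do not depend on the network. They therefore also bound the prediction error of a trained network, whatever the size of the training set.

## 4 Alternative methods for sampled inputs

### 4.1 Function representation

Let $s\le1$ and $H(g)=\int g$. Project the measurements by least squares on the indicators of $k=q^u\le m/(C\lambda)$ equal cubes, and integrate the result. This is post-stratification (Portier and Segers (2019), example 1). With overwhelming probability, every cube contains at least $m/(2k)$ points. Given the counts, the local means are independent and unbiased, with variance at most $C\delta^2k/m$. The error is therefore at most $C\delta/\sqrt m$, on $\mathcal G_L$ as well as on $\mathcal B$.

Hence the inclusion of projection in the direct approach does not hold for finite $m$ at comparable sizes. For $s=u=1$, $\sigma=0$ and $k\approx m^{1/5}$, projection has error $m^{-7/10}$. Every functional MLP of that width has error at least $cm^{-1/2}/\lambda$.

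### 4.2 Modified inputs

Two simple modifications reduce the gap. First, the constant function 1 can be supplied as a second, noiseless input at the same points. Then $2k$ neurons give the local sums and counts, and reproduce the projection above.

Second, replacing $Y_j$ by $(Y_j+3)/2$ maps $\mathcal B$ into $\mathcal G_2$. For $s=u=1$, $\sigma=0$ and $k\approx m^{1/3}$, this lowers the optimal error from $m^{-2/3}$ to $m^{-5/6}$, up to logarithms. Centering the inputs can thus cost a power of $m$.

## 5 Conclusion

We have identified, up to logarithmic factors, how much of the sampling error a functional MLP of given width can remove on positive Hölder inputs. We have done the same for the integral of inputs of arbitrary sign when $s\le1$. The case of arbitrary sign with $s>1$ remains open, as do the exact logarithms. Our optimal networks use very irregular weight functions, and we do not bound the size of the numerical MLP that represent them.

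## 6 Proofs

### Proof of theorem 1

The proof has five parts.

1. A Gaussian identity shows that multiplying $g$ by a factor close to one has nearly the same effect on $S$ as changing the density of the points.
2. We apply it to the measurement noise.
3. We prove a selection lemma for random vectors.
4. This lemma lets the fine structure of $g$ play the role of the noise.
5. We construct a network that reaches the upper bound.

Parts 1 to 4 allow $\sigma\le2$ and prove
$$e(k,m,\mathcal G_L)\ge \frac{c}{\log(3k)}\,R\left(\sigma+\min(1,Lk^{-s/u})\right).\tag{1}$$

**Part 1**

The derivative of $H$ at $g$ is $h\mapsto\int f_gh$, where $f_g$ belongs to the span of the $f_l$. The convex set $\mathcal G_L$ is the closure of its interior for $\|\cdot\|_s$. By $H_b$, $f_g\ne0$ on a nonempty open subset of this interior. If $f_gg$ were a constant function for every $g$ in that subset, the functions $1/g$ would form an open set contained in a finite dimensional space. So there is an interior point $g_0$ such that $f_{g_0}g_0$ is not constant.

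By continuity, there are three disjoint cubes $I+z_\omega\subset Z$, $\omega\in\{-1,0,1\}$, a number $\kappa>0$ and a uniform neighborhood $\mathcal N$ of $g_0$ such that
$$1\le g\le2,\qquad \min_{I+z_1}f_gg-\max_{I+z_{-1}}f_gg\ge\kappa\qquad(g\in\mathcal N).\tag{2}$$
Fix a smooth nonzero function $\chi$, with values in $[0,1]$, supported in the interior of $I$. When $H(g)=\int g$, we make these choices for $L=2$. The constant in (1) will then be independent of $L$.

We call $\ell$ a score of a family $S_\theta$ if $\frac{d}{d\theta}\mathbb E\varphi(S_\theta)=\mathbb E[\varphi(S_\theta)\ell]$ for all bounded Borel $\varphi$. If $\|\mathbb E[\ell\mid S_\theta]\|_2\le J$ on $[0,\Delta]$, the total variation distance between $S_0$ and $S_\Delta$ is at most $J\Delta$. We will use
$$J(x)=\min\left(\sqrt m/x,\ \sqrt m+\sqrt k/x^2\right),$$
which satisfies $R(x)\le3/J(x)$.

Let $\Gamma$ be a linear map from a Euclidean space to $\mathbb R^k$. We write $\gamma(x)=\Gamma^+F(x)$ for the shortest solution of $\Gamma\gamma=F(x)$, and we put $|\gamma(x)|=\infty$ if there is no solution. Terms with a zero coefficient are omitted from the sums below.

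**Lemma 1.** *Let $N$ be a standard Gaussian vector in the domain of $\Gamma$, let the $X_j$ have arbitrary laws and let the $\varepsilon_j$ be standard Gaussian, all independent. Let $\sigma\le2$ and*
$$S=\Gamma N+\sum_jF(X_j)\left(g(X_j)+\sigma\varepsilon_j\right).$$
*Let $t_j$ be a function of $X_j$ with $|t_j|\le2$ and $\mathbb Et_j=0$. Write $\gamma_j=\gamma(X_j)$, and assume that $|g(X_j)|\le2$ and $|\gamma_j|\le1/16$ whenever $t_j\ne0$. Then, with $M=\sum_j|t_j|\gamma_j\gamma_j^T$,*
$$\Big\|\mathbb E\Big[\sum_jt_j\big(g(X_j)\langle N,\gamma_j\rangle-1\big)\ \Big|\ S\Big]\Big\|_2^2\le C\,\mathbb E\left(\operatorname{tr}M+\operatorname{tr}M^2\right).$$

*Proof.* Let $a_j=Y_j\gamma_j$ and $L_j=\exp(-\langle N,a_j\rangle-|a_j|^2/2)$. Weighting by $L_j$ translates $N$ by $-a_j$. Thus, for bounded $\varphi$,
$$\mathbb E[t_jL_j\varphi(S)]=\mathbb E\left[t_j\,\varphi\big(S-F(X_j)Y_j\big)\right]=0,$$
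because $S-F(X_j)Y_j$ is independent of $X_j$. With $R_j=L_j-1+\langle N,a_j\rangle$, this gives
$$\mathbb E\Big[\sum_jt_j(\langle N,a_j\rangle-1)\ \Big|\ S\Big]=\mathbb E\Big[\sum_jt_jR_j\ \Big|\ S\Big].$$
The mean of $R_jR_{j'}$ with respect to $N$ is $e^x-1-x\in[0,x^2e^{|x|}]$, where $x=Y_jY_{j'}\langle\gamma_j,\gamma_{j'}\rangle$. Moreover $|x|\le\max(1,|\varepsilon_j|)\max(1,|\varepsilon_{j'}|)/16$. Integrating over the noise therefore bounds this mean by $C\langle\gamma_j,\gamma_{j'}\rangle^2$, including when $j=j'$. Hence $\|\sum t_jR_j\|_2^2\le C\,\mathbb E\operatorname{tr}M^2$.

Finally, replacing $Y_j$ by $g(X_j)$ changes the left hand sum by $\sigma\sum t_j\varepsilon_j\langle N,\gamma_j\rangle$. Its squared norm is at most $8\,\mathbb E\operatorname{tr}M$. ∎

**Part 2**

We show that $e\ge cR(\sigma)$ when $\sigma>0$. Let $t(x)=\chi(x-z_1)-\chi(x-z_{-1})$ and $g_\theta=g_0e^{\theta t}$. For small $\theta$, $g_\theta\in\mathcal G_L\cap\mathcal N$, and $\frac d{d\theta}H(g_\theta)\ge\kappa\int\chi$ by (2). A score is
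$$\ell=\sigma^{-1}\sum_jt(X_j)g_\theta(X_j)\varepsilon_j,\qquad\|\ell\|_2\le2\sqrt m/\sigma .$$
We claim that we also have
$$\|\mathbb E[\ell\mid S]\|_2\le C\left(\sqrt m+\sqrt k/\sigma^2\right).\tag{3}$$

Split the indices into two sets $A$ and $B$ whose sizes differ by at most one, and let $n=|A|$. By symmetry, it is enough to treat the part of $\ell$ indexed by $B$. Take $N=(\varepsilon_j)_{j\in A}$, let $\Gamma$ have the columns $\sigma F(X_j)$, $j\in A$, and let $D=\{x:|\gamma(x)|\le1/16\}$.

We control $\gamma$ with leverage scores, as is usual for least squares (see e.g. Mourtada (2022)). Append to $\Gamma$ the column $\sigma F(X)$, where $X$ is a new uniform point. The orthogonal projector on the row space has trace at most $k$. By exchangeability, its last diagonal entry has mean at most $k/(n+1)$. This entry equals $\sigma^2|\gamma(X)|^2/(1+\sigma^2|\gamma(X)|^2)$, or 1 if $|\gamma(X)|=\infty$. Consequently
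$$P(X\notin D)+\mathbb E\left[|\gamma(X)|^21_D(X)\right]\le\frac{Ck}{\sigma^2(n+1)}.\tag{4}$$

Now append two columns, for independent new points $X$ and $X'$. If both points are in $D$, the last $2\times2$ block of the projector is $\mathrm{Id}-(\mathrm{Id}+G)^{-1}$, where $G$ is the Gram matrix of $\sigma\gamma(X)$ and $\sigma\gamma(X')$. Its off-diagonal entry is $G_{12}/\det(\mathrm{Id}+G)$, and this determinant is at most 4. The squares of all entries of the projector sum to at most $k$. By exchangeability,
$$\mathbb E\left[\langle\gamma(X),\gamma(X')\rangle^21_D(X)1_D(X')\right]\le\frac{16k}{\sigma^4(n+1)(n+2)}.\tag{5}$$

Let $\tilde t=(t-\bar t)1_D$, where $\bar t$ is the mean of $t$ on $D$ (zero if $D$ is negligible). Since $\int t=0$ and $|t|\le1$, we have $\int(t-\tilde t)^2\le2|Z\setminus D|$. By (4), replacing $t$ by $\tilde t$ in the sum over $B$ costs at most $C\sqrt k/\sigma^2$ in $L^2$.

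Given all the points, the variables
$$\sigma^{-1}\sum_{j\in B}(\tilde tg_\theta)(X_j)\varepsilon_j\qquad\text{and}\qquad\sum_{j\in B}(\tilde tg_\theta)(X_j)\langle N,\gamma(X_j)\rangle$$
are centered and jointly Gaussian with $S$. Both have covariance $\sum_{j\in B}(\tilde tg_\theta F)(X_j)$ with $S$. They therefore have the same conditional expectation given $S$.

Apply lemma 1 to the second variable, conditionally on $(X_j)_{j\in A}$, with $t_j=\tilde t(X_j)$. The deterministic translation of $S$ is irrelevant. We have $\|\sum t_j\|_2\le2\sqrt m$, and $\mathbb E(\operatorname{tr}M+\operatorname{tr}M^2)\le Ck/\sigma^4$ by (4) and (5). This proves (3).

For $\Delta=c/J(\sigma)$, the laws of $S$ under $g_0$ and $g_\Delta$ are within $1/2$ in total variation, while $H(g_\Delta)-H(g_0)\ge c\Delta$. Under one of the two inputs, the error is thus at least $c\Delta/2$ with probability at least $1/4$. Hence $e\ge cR(\sigma)$.

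**Part 3**

The next proof combines the small ball method (Mendelson (2015)) with a minimax argument of the kind used in factorization theorems (Maurey (1974)). We write $\preceq$ for the order on symmetric matrices.

**Lemma 2.** *Let $V_1,\dots,V_K$ be independent random vectors of $\mathbb R^k$. Let $b_i\in\mathbb R^d$ and $M_i\succeq0$ be deterministic. Assume that, whenever $z^TM_iz>0$ and $a\in\mathbb R$,*
$$P\left((\langle z,V_i\rangle-a)^2>z^TM_iz/18\right)\ge1/32.$$
*Let $A$ be an independent uniformly distributed subset of $\{1,\dots,K\}$, with complement $B$. On $\mathcal E=\{y\in\mathbb R^A:\sum y_ib_i=0\}$, define $\Gamma_0y=\sum y_iV_i$.*

*If $K\ge C_0(k+d)$, there is an event of probability at least $3/4$, determined by $A$ and $(V_i)_{i\in A}$, on which some $v\in[0,1]^B$ satisfies*
$$\sum_{i\in B}v_i\ge K/8,\qquad\sum_{i\in B}v_iM_i\preceq C\,\Gamma_0\Gamma_0^T .$$
*Here $C_0$ and $C$ are absolute constants.*

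*Proof.* We have
$$|\Gamma_0^Tz|^2=\min_{a\in\mathbb R^d}\sum_{i\in A}\left(\langle z,V_i\rangle-\langle a,b_i\rangle\right)^2 .$$
Let $n(z,a)$ be the number of terms of this sum that exceed $1/18$. It counts the independent vectors $1_{i\in A}(V_i,b_i)$ that fall in a union of two half-spaces. Such unions have VC dimension $O(k+d)$. Symmetrization and the chaining bound for VC classes (Vershynin (2018), section 8.3), which do not need identical distributions, give
$$\mathbb E\sup_{z,a}|n(z,a)-\mathbb En(z,a)|\le C\sqrt{(k+d)K}.$$
For $C_0$ large, with probability at least $3/4$, this supremum is at most $K/(192\cdot128)$ and $|B|\ge K/4$. We work on this event.

Suppose that $z^TM_iz\ge1$ for at least $K/192$ indices. Then $\mathbb En(z,a)\ge K/(192\cdot64)$ for every $a$. Hence $|\Gamma_0^Tz|^2\ge K/\beta$, with $\beta=18\cdot192\cdot128$. By homogeneity, for every $z$,
$$\#\left\{i:\ z^TM_iz>\beta|\Gamma_0^Tz|^2/K\right\}<K/192.\tag{6}$$

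Let $\Omega\succeq0$ and $w=\operatorname{tr}(\Omega\Gamma_0\Gamma_0^T)$. Call $i$ heavy if $\operatorname{tr}(\Omega M_i)>48\beta w/K$. Take $z$ centered Gaussian with covariance $\Omega$. For heavy $i$, the Paley–Zygmund inequality gives $P(z^TM_iz>\operatorname{tr}(\Omega M_i)/2)\ge1/12$. Markov's inequality gives $P(|\Gamma_0^Tz|^2>24w)\le1/24$. Each heavy index is thus counted in (6) with probability at least $1/24$, so at most $K/8$ indices are heavy.

The indicator $v$ of the other indices of $B$ satisfies $\sum v_i\ge K/8$ and
$$\operatorname{tr}\Big(\Omega\Big(\sum v_iM_i-48\beta\,\Gamma_0\Gamma_0^T\Big)\Big)\le0 .$$
Apply the minimax theorem on the compact convex sets $\{v\in[0,1]^B:\sum v_i\ge K/8\}$ and $\{\Omega\succeq0:\operatorname{tr}\Omega=1\}$. It provides a single $v$ that works for all $\Omega$. ∎

**Part 4**

*A random input.* As in Bakhvalov (1959), we use independent bumps. Cut $I$ into $K=q^u$ equal cubes, with $C_0(k+d)\le K\le Ck$. Let $\chi_i$ be the rescaled copy of $\chi$ in the $i$-th cube. For $\xi\in I$, define
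$$\psi_i(\xi+z_\omega)=\omega\chi_i(\xi),\qquad h_i(\xi+z_\omega)=\omega\chi_i(\xi)^2,$$
and extend both functions by zero. Draw $A$ and $B$ as in lemma 2, and a standard Gaussian vector $\zeta\in\mathbb R^K$, independently of each other, of the points and of the noise. The input is
$$g^\zeta=g_0\exp\Big(\tau\sum_{i\in B}\zeta_ih_i\Big)+\tau\sum_{i\in A}\zeta_i\psi_i .$$

Choose $\rho=C\sqrt{\log(3k)}\ge1$ such that $P(|\zeta|_\infty>\rho)\le1/16$, and set $\tau=c\min(1,Lk^{-s/u})/\rho$. The bumps have disjoint supports, and their derivatives of order $j$ are $O(q^j)$. So if $|\zeta|_\infty\le\rho+1$, then $\|g^\zeta-g_0\|_\infty\le C\tau\rho$ and $\|g^\zeta-g_0\|_s\le C\tau\rho q^s$. For $c$ small, such a $g^\zeta$ belongs to $\mathcal G_L\cap\mathcal N$.

*Conditioning on the points.* Write $X_j=\xi_j+z_{\omega_j}$ for the points that fall in one of the three cubes. Condition on the $\xi_j$ and on all the other points. The $\omega_j$ are then independent and uniform on $\{-1,0,1\}$. With $F_j^\pm=F(\xi_j+z_{\pm1})$, set
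$$V_i=\sum_j\psi_i(X_j)F(X_j),\qquad M_i=\sum_{j,\pm}\chi_i(\xi_j)^2F_j^\pm(F_j^\pm)^T,\qquad b_i=\Big(\int f_l\psi_i\Big)_{l\le d}.$$

The $V_i$ are independent. A variable uniform on the three values $x,-y,0$ has variance at least $(x^2+y^2)/9$ and kurtosis at most 3. So $\langle z,V_i\rangle$ has variance at least $z^TM_iz/9$ and kurtosis at most 3. For $T=\langle z,V_i\rangle-a$, Minkowski's inequality then gives $\mathbb ET^4\le(1+\sqrt3)^2(\mathbb ET^2)^2\le8(\mathbb ET^2)^2$. The hypothesis of lemma 2 follows from the Paley–Zygmund inequality.

Condition further on $A$, and on the $\omega_j$ such that $\xi_j$ lies in a cube indexed by $A$. Assume that the event of lemma 2 occurs, and fix $v$, extended by zero on $A$. The remaining $\omega_j$ are still independent and uniform.

Decompose $\zeta=\zeta'+N$, where $N$ is the orthogonal projection of $\zeta$ on $\mathcal E$. The two terms are independent, and $H(g^\zeta)=H(g^{\zeta'})$ by the definition of $\mathcal E$. Call $\zeta'$ regular if $|\zeta'+y|_\infty\le\rho$ for some $y\in\mathcal E$. This has probability at least $15/16$.

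*A direction that $S$ hardly sees.* Fix a regular $\zeta'$, and let $g_\theta=g^{\zeta'+\theta v/\tau}$ for $0\le\theta\le\tau$. Then $\partial_\theta g_\theta=tg_\theta$, with $t=\sum v_ih_i$. Adding $y$ to the coefficients brings $g_\theta$ into $\mathcal N$, and changes neither $H$ nor the values on the support of $t$. So $1\le g_\theta\le2$ on this support and, by (2),
$$\frac d{d\theta}H(g_\theta)\ge\kappa\sum v_i\int\chi_i^2\ge\frac\kappa8\int\chi^2=:c_1 .$$

Let $\Gamma=\tau\Gamma_0$. For the coefficients $\zeta'+\theta v/\tau+N$, the first layer gives
$$S_\theta=\Gamma N+\sum_jF(X_j)\left(g_\theta(X_j)+\sigma\varepsilon_j\right).$$
We have $t(X_j)=\omega_jw_j$, where $w_j=\sum_iv_i\chi_i(\xi_j)^2\in[0,1]$. By lemma 2, $F_j^\pm$ is in the range of $\Gamma$ when $w_j>0$. Moreover, with $\gamma_j^\pm=\Gamma^+F_j^\pm$,
$$\bar M=\sum_{j,\pm}w_j\gamma_j^\pm(\gamma_j^\pm)^T\preceq C\tau^{-2}\,\Gamma^+\Gamma .$$
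As $\Gamma^+\Gamma$ is a projector of rank at most $k$, we get $\|\bar M\|\le C/\tau^2$ and $\operatorname{tr}\bar M\le Ck/\tau^2$.

Moving $\theta$ amounts to translating $N$, so a score is
$$\ell=\sum_jt(X_j)g_\theta(X_j)\langle N,\gamma(X_j)\rangle .$$
By the Cauchy–Schwarz inequality, the sum $\ell_{\mathcal I}$ restricted to a set $\mathcal I$ of indices satisfies
$$\|\ell_{\mathcal I}\|_2^2\le4\|\bar M\|\sum_{j\in\mathcal I}w_j.\tag{7}$$
In particular, $\|\ell\|_2\le C\sqrt m/\tau$.

Now let $\mathcal I=\{j:w_j>0,\ \max_\pm|\gamma_j^\pm|>1/16\}$, which does not depend on the remaining $\omega_j$. We have $\sum_{\mathcal I}w_j\le256\operatorname{tr}\bar M$, so (7) gives $\|\ell_{\mathcal I}\|_2\le C\sqrt k/\tau^2$. Lemma 1 applies to the other indices, with $t_j=\omega_jw_j$. Since $M\preceq\bar M$, their contribution is at most $\sqrt m+C\sqrt k/\tau^2$. Altogether,
$$\|\mathbb E[\ell\mid S_\theta]\|_2\le CJ(\tau).$$

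*End of the lower bound.* Let $\Delta=c/J(\tau)$, and note that $J(\tau)\ge\sqrt k/\tau$. For $c$ small, $\Delta\le\tau$, and $S_0$ and $S_\Delta$ are within $1/8$ in total variation. Also $|\Delta v/\tau|\le1/4$, so the Gaussian vectors $\zeta'$ and $\zeta'+\Delta v/\tau$ are within $1/8$ in total variation.

Let $p(\zeta')$ be the conditional probability of an error at least $c_1\Delta/2$. For regular $\zeta'$, we have $p(\zeta')+p(\zeta'+\Delta v/\tau)\ge7/8$. Averaging gives $2\,\mathbb Ep+\frac18\ge\frac{15}{16}\cdot\frac78$, so $\mathbb Ep\ge1/3$.

Without conditioning, such an error thus has probability at least $1/4$, whereas $P(g^\zeta\notin\mathcal G_L)\le1/16$. For some $g\in\mathcal G_L$, it has probability at least $3/16$. Hence $e\ge cR(\tau)$.

The function $R$ is increasing, and $R(ax)\le a^2R(x)$ for $a\ge1$. Together with part 2, this proves (1) and the lower bound of theorem 1.

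**Part 5**

*Reductions.* We always clip the estimate of an integral to a fixed interval that contains its possible values. Since $\Psi$ is locally Lipschitz, the $d$ empirical means give an error $C/\sqrt m$. It remains to reach $C\lambda^C(\delta/\sqrt m+\delta^2/\sqrt k)$. We may assume that $\delta\le c\lambda^{-C}$ for constants of our choice, since otherwise the empirical means suffice. In particular, $k/\lambda$ is large.

Each $f_l$ is a linear combination of two functions with values in $[1,2]$. It is thus enough to estimate $\int fg$, for $1\le f\le2$, with $k/(2d)$ neurons.

We use subsamples of geometrically increasing sizes, as in probabilistic counting (Flajolet and Martin (1985)). Each stage resolves an integer ambiguity in the next one, as in phase estimation (Kitaev (1995)).

Let $a=2+2s/u$. An event is *likely* if its probability is at least $1-Cm^{-a}$, uniformly in $g$. Cut $Z$ into $K=q^u$ equal cubes, with $q$ maximal such that $K\le k/(C_2\lambda)$. Set
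$$n_i=2^i\lceil C_1\lambda\rceil,\qquad\eta=C_3\lambda(\sigma+q^{-s})\le C\lambda^C\delta .$$
We may assume that $\eta n_0$ is smaller than any given constant. Let $i^*$ be the last index with $n_{i^*}\le c_0\min(m/K,\eta^{-2})$. Here $c_0$ is small, $C_1$ and $C_3$ are large, and $C_2$ is large compared with $C_1/c_0$, so that $i^*$ exists.

*Sets used by the neurons.* Fix a cube $Q$, with rescaled coordinates $y\in[0,1]^u$. For $|\alpha|\le r'=\lceil s+u/2\rceil$, let $\nu_\alpha$ be the probability measure on $Q$ with density proportional to $fy^\alpha$.

Let $\mathcal K$ be the compact convex set of polynomials of degree at most $r$ with values in $[1/4,2]$ on $Q$, whose Taylor coefficients at the corner $y=0$, in the original coordinates, are bounded by a large constant. It contains the Taylor polynomial $p^*$ of $1/g$, and $|p^*-1/g|\le Cq^{-s}$ on $Q$.

For $c_0$ small, the measures $(n_i/m)\nu_\alpha$, $i\le i^*$, have total density at most $1/2$. Cut $Q$ into tiny cubes and, in each of them, choose disjoint subsets with the masses given by these measures. We obtain disjoint sets $E_{\alpha,i}$ of measure $n_i/m$. By equicontinuity, if the tiny cubes are small enough, the mean of $pg$ on $E_{\alpha,i}$ is within $m^{-a}$ of $\int pg\,d\nu_\alpha$, for all $p\in\mathcal K$ and $g\in\mathcal G_L$.

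In rescaled coordinates, fix also small disjoint closed cubes around a unisolvent set of nodes for degree $r$. We take them small enough for interpolation at one point of each to be uniformly stable. In each of them, choose a *pilot set* of measure $n_0/m$, disjoint from the $E_{\alpha,i}$.

The following event is likely, by Chernoff and union bounds:

- each of these sets, in every $Q$, contains between half and twice its expected number of points;
- all pilot points have $|\varepsilon_j|\le C\sqrt\lambda$, hence $1/2\le Y_j\le3$;
- the first coordinates $X_{j1}$ of the pilot points are at least $m^{-a-2}$ apart.

*Reading one observation.* For a pilot set $P$, $u+2$ neurons give the ratios
$$\frac{\sum_{X_j\in P}X_je^{\Lambda X_{j1}}Y_j}{\sum_{X_j\in P}e^{\Lambda X_{j1}}Y_j},\qquad\frac{\sum_{X_j\in P}e^{2\Lambda X_{j1}}Y_j}{\big(\sum_{X_j\in P}e^{\Lambda X_{j1}}Y_j\big)^2}.\tag{8}$$
As $\Lambda\to\infty$, they converge to $X_j$ and $1/Y_j$, where $X_j$ is the point of $P$ with the largest first coordinate. The convergence is uniform on the above event. Fix $\Lambda$ such that both errors are at most $q^{-s}$.

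Interpolate these readings by a polynomial of degree at most $r$, and let $p$ be its $L^2(Q)$ projection on $\mathcal K$. Projection does not increase the distance to $p^*$, and norms on polynomials of bounded degree are equivalent. Therefore
$$|pg-1|\le C\left(q^{-s}+\sigma\sqrt\lambda\right)\le\eta\quad\text{on }Q.\tag{9}$$

*Counting.* Fix $\alpha$. Let $N_i$ be the number of points in $E_{\alpha,i}$, and let
$$T_i=\sum_{X_j\in E_{\alpha,i}}p(X_j)Y_j,\qquad\mu_\alpha=\int pg\,d\nu_\alpha .$$
The map $U$ can compute $T_i$ from the neurons whose weights are the monomials of degree at most $r$, restricted to $E_{\alpha,i}$. The total number of neurons is at most $CK\lambda$, with $C$ independent of $C_2$. It is at most $k/(2d)$ for $C_2$ large.

Condition on the set that contains each point and on the pilot observations. The terms of the sums $T_i$ are then independent. By (9), their deviations from their means are sub-Gaussian with parameter $C\sqrt\lambda(\sigma+q^{-s})$. It is therefore likely that, for all $Q$, $\alpha$ and $i$,
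$$|T_i-N_i\mu_\alpha|\le\eta\sqrt{N_i}.\tag{10}$$

On this event, all the counts can be recovered exactly. First, $|T_0-N_0|\le2\eta N_0\le1/4$, so rounding $T_0$ gives $N_0$. Suppose that $N_{i-1}$ is known, and let $\hat\mu=T_{i-1}/N_{i-1}\ge1/2$. Since $N_i\le8N_{i-1}$, (10) gives, for $c_0$ small,
$$|T_i-N_i\hat\mu|\le\eta\sqrt{N_i}+\frac{\eta N_i}{\sqrt{N_{i-1}}}\le4\eta\sqrt{2n_{i^*}}\le\frac18 .$$
So $T_i/\hat\mu$ is within $1/4$ of $N_i$. By induction, the network obtains $\hat\mu_\alpha=T_{i^*}/N_{i^*}$.

*Integration.* The derivatives of $1/p$ are bounded on $Q$, uniformly over $\mathcal K$. Taylor's formula gives $1/p=\sum_{|\alpha|\le r'}\beta_\alpha y^\alpha+O(q^{-r'-1})$, with bounded coefficients. As $g=1/p+(pg-1)/p$,
$$\int_Qfg=\int_Q\frac fp+\sum_\alpha\beta_\alpha(\mu_\alpha-1)\int_Qfy^\alpha+O\left(\eta q^{-r'-1}/K\right).$$
The network replaces $\mu_\alpha$ by $\hat\mu_\alpha$ and sums over $Q$. The remainders add up to at most $C\eta^2/\sqrt K$.

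Under the previous conditioning, the means $T_{i^*}/N_{i^*}$ are independent over $Q$ and $\alpha$. They have bias at most $m^{-a}$ and variance at most $C\eta^2/n_{i^*}$, and their coefficients are $O(1/K)$. Thanks to clipping, failure of the likely events contributes $Cm^{-a/2}\le C\delta/\sqrt m$. The root mean square error is thus at most
$$C\left(\frac{\eta}{\sqrt{Kn_{i^*}}}+\frac{\eta^2}{\sqrt K}+\frac{\delta}{\sqrt m}\right)\le C\lambda^C\left(\frac\delta{\sqrt m}+\frac{\delta^2}{\sqrt k}\right).$$

*Realization by numerical MLP.* The map $F$ is bounded. On the likely events, denominators stay away from zero, nodes stay in their cubes, and rounding is applied within $1/4$ of an integer. These conditions define a closed set on which $U$ is continuous. By Tietze's theorem, we can take $U$ continuous everywhere, with $|U|\le\Theta/2$ for a constant $\Theta$.

Networks with $\tanh$ activation are dense in $L^1(Z)$, and dense in the continuous functions on any compact set (Hornik (1991)). Approximating $F$ in $L^1$ approximates $S$ in $L^1$, uniformly in $g$, and the laws of $S$ are uniformly tight. Moreover, $U$ is a locally uniform limit of uniformly bounded networks $\Theta\tanh\tilde U$, where $\tilde U$ approximates $\operatorname{artanh}(U/\Theta)$. The worst case errors therefore converge. ∎

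### Proof of theorem 2

*Lower bound.* Let $b=\min(1/2,\ \delta(m/k)^{1/4})$, so that $b\,\mathcal G_{1/b}\subset\mathcal B$. Dividing the observations by $b$ gives the problem on $\mathcal G_{1/b}$ with noise level $\sigma/b\le2$. Since $k^{-s/u}/b\le2$,
$$\sigma/b+\min(1,k^{-s/u}/b)\ge\frac{\delta}{2b}\ge\frac12(k/m)^{1/4}.$$
At this value, $R$ is at least $1/(4\sqrt m)$. The constant in (1) does not depend on $L$ here. Hence $e(k,m,\mathcal B)\ge cb/(\sqrt m\log(3k))$, as claimed.

*Upper bound for $s\le1$.* The empirical mean gives $C/\sqrt m$, so we may again assume that $\delta\le c\lambda^{-C}$. We use the construction of part 5 with $r=0$, $f=1$ and $\alpha=0$ only, and with two changes.

- The index $i^*$ is now the last one with $n_{i^*}\le n_0+\sqrt{m/K}$. For $C_2$ large, we still have $n_{i^*}\le c_0m/K$.
- Each $Q$ receives a further set $D_Q$, disjoint from the others, that fills a quarter of every tiny cube.

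Let now $b=C_4\eta\lambda(m/K)^{1/4}$, with $C_4$ large. Let $\bar g_Q$ be the mean of $g$ on $Q$, and let $W_Q=|\sum_{X_j\in P}Y_j|/n_0$, where $P$ is the pilot set of $Q$. On the likely event for the counts, noises and spacings of the pilot points, $g$ and the pilot values are within $\eta$ of $\bar g_Q$ on $Q$. This leaves two overlapping cases.

If $W_Q\ge4b$, then $|\bar g_Q|\ge b$, and the pilot values have the same sign and comparable sizes. For $\Lambda$ large, the second ratio of (8) is a constant $p$ with $|pg-1|\le C\eta/b$ and $|p|\le C/b$. So (10) is likely with $\eta'=C\eta/b$ in place of $\eta$. Both $\eta'n_0$ and $\eta'\sqrt{n_{i^*}}$ are small, and the counts are recovered as before. Our first estimate of $\int_Qg$ is $1/K$ times the mean of the $Y_j$ over $E_{0,i^*}$.

If $W_Q\le8b$, then $|g|\le18b$ on $Q$. Our second estimate of $\int_Qg$ is $\frac4m\sum_{X_j\in D_Q}Y_j$.

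We combine them with weights $w_Q$ and $1-w_Q$. Here $w_Q\in[0,1]$ is a continuous function of $W_Q$, equal to 0 below $4b$ and to 1 above $8b$. As in part 5, the first estimates contribute an error at most $C\eta/\sqrt{Kn_{i^*}}\le C\eta(Km)^{-1/4}$.

The second estimates add up to $\frac1m\sum_j\phi(X_j)Y_j$, where $\phi=4\sum_Q(1-w_Q)1_{D_Q}$ and $|\phi g|\le72b$. Condition on the pilot observations only, and let $m'$ be the number of other points. The sum has conditional variance at most $Cb^2/m$ and conditional mean $(m'/\mathbb Em')\int\phi g$. Moreover,
$$\mathbb E\left(m'/\mathbb Em'-1\right)^2\le1/m,\qquad\int\phi g=\sum_Q(1-w_Q)\int_Qg+O(m^{-a}).$$
These estimates therefore contribute at most $Cb/\sqrt m\le C\eta\lambda(Km)^{-1/4}$.

The total error is at most $C\lambda^C\delta(km)^{-1/4}$. Realization by numerical MLP is obtained as in part 5. ∎
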